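# Numerical Stability of Constant-Load Coded Linear Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code for a distributed linear transform should be sparse, and its decoder should not amplify rounding errors. The $(d_1,d_2)$-cross code of Wang, Liu, Shroff and Yang has constant average load per worker. Its known analysis needs a growing set of coefficients and gives no error bound. We analyze this code with coefficients from any fixed finite set of nonzero reals, including $\{1\}$. Consider $n$ data blocks and $s=O(n^\alpha)$ stragglers, where $0\le\alpha<1$ and the stragglers are independent of the code. If the fixed degrees satisfy $d_1,d_2\ge3$ and $d_2>1/(1-\alpha)$, then with probability tending to one the $n\times n$ decoding matrix is invertible and has condition number $n^{1+o(1)}$. This is the exponent of a dense Gaussian matrix. For $s=\Theta(n^\alpha)$, the degree conditions are also necessary. The case $s=0$ shows that the biadjacency matrix of Walkup's random $d$-out bipartite graph has least singular value $n^{-1+o(1)}$ with high probability, for every fixed $d\ge3$.

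## I. Introduction

In this paper, we study how accurately a linear transform $\mathbf y=\mathbf{Ax}$ can be recovered from a very sparse code. In coded computation, $\mathbf A$ is split into $n$ blocks of rows, and each of $m=n+s$ workers multiplies a linear combination of the blocks by $\mathbf x$. The master ignores the $s$ slowest workers, called stragglers, and solves an $n\times n$ linear system.

The cost at the workers is measured by the *computation load*, the number of nonzero coefficients in the code. Accuracy at the master is governed by the *condition number* of the system. Dense random codes are well conditioned, but they destroy the sparsity of $\mathbf A$. This leads to the following question.

*Can a code of load $O(n)$ be decoded from exactly $n$ workers with essentially the accuracy of a dense random code?*

MDS codes were applied to this task in [2], and the polynomial code [3] decodes from any $n$ workers. Its real Vandermonde systems are exponentially ill conditioned [4]. Later dense codes have worst-case condition numbers $O(m^{2s})$ [5] and $O(m^{s+6})$ [6], which are polynomial for bounded $s$. Wang, Liu, Shroff and Yang [1] showed that resisting every set of $s$ stragglers requires load $n(s+1)$. Balanced codes of that load are given in [7], where stability is examined numerically.

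For typical straggler sets, [1] reduced the load to $O(n)$ when $s=O(n^\alpha)$ with $\alpha<1$. Its *cross code* lets each worker choose $d_1$ blocks and each block choose $d_2$ workers. The analysis finds a perfect matching, following Walkup [8], and applies the Schwartz–Zippel lemma over a large coefficient set. It does not bound the inverse.

A dense Gaussian matrix has condition number of order $n$ [9]. Basak and Rudelson [10] proved the bound $n^{1+o(1)}$ for Bernoulli matrices down to about $\log n$ nonzeros per row. Less is known at bounded average degree. For random $d$-regular digraphs with large $d$, Litvak et al. [11] bound the least singular value below by $n^{-6}$, with failure probability $O(\log^2d/\sqrt d)$. Huang [12] and Mészáros [13] proved invertibility with high probability for every fixed $d\ge3$. Ferber et al. [14] did so for $k$-cores of sparse random graphs. We also recall recent work of He and Huang [15], which bounds the least singular value of the shifted regular model by re-matching a few edges. We cite it from memory and use none of its results.

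We determine the exponent of the condition number of the cross code. Fix any finite set of nonzero coefficients, and fix $d_1,d_2\ge3$ with $d_2>1/(1-\alpha)$. For each set of $s=O(n^\alpha)$ stragglers, with high probability every entry of the inverse has size at most $n^{o(1)}$, and the condition number is $n^{1+o(1)}$. In particular, the encoder needs only additions. For $s=\Theta(n^\alpha)$, every other choice of fixed degrees fails with probability bounded away from zero. To our knowledge, even invertibility was not known for this model with fixed coefficients.

The proof has two main parts. The first shows that a vector orthogonal to all rows but a typical one is spread over linearly many coordinates. It uses a dimension count on the boundary of a small neighborhood. The second shows that the coordinates of such a vector cannot cluster at one value.

## II. Problem Formulation

Let $\mathbf A_1,\dots,\mathbf A_n$ be equal row blocks of $\mathbf A$. We use the framework of [1].

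**Definition 1.** *(Coded computation strategy)* A strategy is a matrix $\mathbf M\in\mathbb R^{m\times n}$. Worker $i$ returns $\sum_jM_{ij}\mathbf A_j\mathbf x$. The computation load is the number of nonzero entries of $\mathbf M$.

**Definition 2.** *(Condition number)* For a set $U$ of $n$ workers, let $\mathbf M^U$ consist of the rows indexed by $U$. Its condition number is $\|\mathbf M^U\|\,\|(\mathbf M^U)^{-1}\|$, in the spectral norm.

**Definition 3.** *($(d_1,d_2)$-cross code)* Each row of $\mathbf M$ selects a uniform set of $d_1$ positions, and each column selects a uniform set of $d_2$ positions. Each selected position receives a uniform element of a finite set $S$. All choices are independent, and all other entries are zero.

Throughout, $S\subset\mathbb R\setminus\{0\}$, the positive integers $d_1,d_2$, and $\alpha\in[0,1)$ are fixed as $n\to\infty$. We scale $S$ so that its smallest absolute value is $1$, and call the largest $K$. *With high probability* (w.h.p.) means with probability tending to one. The law of $\mathbf M^U$ does not depend on $U$. Logarithms are natural unless indicated, and
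$$\lambda=\exp\big((\log\log n)^4\big)=n^{o(1)}.$$

**Example 1:** Suppose the surviving workers hold $\mathbf A_1$ and $\mathbf A_i-2\mathbf A_{i-1}$ for $2\le i\le n$. The support has a perfect matching and the determinant is $1$. Yet an error in the first result is multiplied by $2^{n-1}$ in the last decoded block. Thus a perfect matching and small coefficients do not ensure stability.

## III. Cross Code and its Stability

In this section, we first give necessary conditions on the degrees. We then state that these conditions suffice for stable decoding.

### A. Limits on the Degrees

**Theorem 1.** *(Necessary degrees)* Let $S$ be fixed and $s=\Theta(n^\alpha)$. If $\min\{d_1,d_2\}\le2$ or $d_2\le1/(1-\alpha)$, then $\mathbf M^U$ is singular with probability bounded away from zero for large $n$.

The proof is in Appendix A. There is no conflict with the codes with $d_1=2$ in [1], whose coefficient set grows with $n$.

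### B. Condition Number of the Cross Code

**Theorem 2.** *(Stable decoding)* Let $S$ be fixed, $s=O(n^\alpha)$, $d_1,d_2\ge3$ and $d_2>1/(1-\alpha)$. For each $U$, w.h.p. $\mathbf M^U$ is invertible and
$$\max_{i,j}\big|(\mathbf M^U)^{-1}_{ij}\big|\le2\lambda^3,\qquad \frac{n}{2\lambda^5}\le\big\|(\mathbf M^U)^{-1}\big\|\le2n\lambda^3 .$$
Its condition number is $n^{1+o(1)}$ w.h.p.

Applying Markov's inequality to the fraction of failing sets $U$ gives a statement about one sampled code.

**Corollary 1.** Let $s=O(n^\alpha)$, $S=\{1\}$, $d_1=3$ and $d_2=\max\{3,\lfloor1/(1-\alpha)\rfloor+1\}$. The load is at most $3m+d_2n$. W.h.p., all but an $o(1)$ fraction of the sets of $n$ workers can decode. For these sets, errors of size $\epsilon$ in the returned entries change each decoded entry by at most $n^{1+o(1)}\epsilon$.

**Remark 1.** The result is asymptotic. We give no rate for the failure probability and do not optimize the factor $n^{o(1)}$. Degree two with a growing coefficient set is not covered.

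## IV. Normal Vectors of the Cross Code

From now on, except in Appendix A, we assume the hypotheses of Theorem 2.

### A. Random Graph Model

Take $U=[n]$ and write $\mathbf B=\mathbf M^U$. It is convenient to sample with replacement. Each row of $\mathbf B$ makes $d_1$ *picks*, and each column makes $d_2$ picks. A pick consists of a uniform target and a uniform coefficient, all independent. A column pick is *void* if its target is a straggler. This has probability $p=s/m=O(n^{\alpha-1})$.

If a position is picked several times, its entry is the largest coefficient among its row picks, or among its column picks if it has no row pick. With probability bounded away from zero, no row or column repeats a target. Conditioning on that event gives Definition 3, so it suffices to prove Theorem 2 in this model.

The nonvoid picks form a bipartite multigraph, whose neighborhoods we denote by $N(\cdot)$. Let $\mathbf H$ be either $\mathbf B$ or $\mathbf B^T$. Call its rows *checks* and its columns *variables*. Each variable makes $a$ picks and each check makes $b$ picks, where $(a,b)$ is $(d_2,d_1)$ or $(d_1,d_2)$, respectively. Put
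$$\eta=\lambda^{-2},\qquad\rho=2K\log n,\qquad L=\lceil2\log_2\log n\rceil,\qquad w=\lceil(\log n)^{2L+2}\rceil .$$

A variable is *clean* if its ball of radius $2L$ is a tree that contains neither check $1$ nor the owner of a void pick. A *private check* of $j$ in a set $W$ is a check other than check $1$ whose only neighbor in $W$ is $j$.

**Lemma 1.** *(Graph properties)* There are constants $c,\gamma\in(0,1)$ such that each of the following holds w.h.p., for both choices of $\mathbf H$.

(a) All degrees are at most $\log n$, and at most $\log n$ positions are picked repeatedly. For fixed $\epsilon>0$ and a suitable $\Delta(\epsilon)$, the vertices of degree above $\Delta$ have total degree at most $\epsilon n$. For fixed $r$, only $o(n)$ vertices are within distance $r$ of a cycle of length at most $r$.

(b) In every set $W$ of at most $cn$ variables, at least $c|W|$ members have a private check.

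(c) Every ball of radius $(\log\log n)^3$ contains at most $w$ variables that are not clean.

(d) If no edge joins a set $W$ of variables to a set $T$ of checks, then
$$|W|+|T|+\gamma\min\{|W|,|T|\}\le n+2n/\log^2n .$$

### B. Two Properties of Normal Vectors

Let $\mathbf Z$ have independent entries uniform on $[-n^{-10},n^{-10}]$, and put $\tilde{\mathbf B}=\mathbf B+\mathbf Z$. This matrix is almost surely invertible and is used only in the proof. Let $\tilde{\mathbf H}$ be $\tilde{\mathbf B}$ or its transpose, according to $\mathbf H$. The *normal vector* $v^{(i)}$ is orthogonal to all rows of $\tilde{\mathbf H}$ except row $i$, and has $\|v^{(i)}\|_\infty=1$. We take its first nonzero coordinate to be positive.

**Definition 4.** Let $\|v\|_\infty=1$. We call $v$

- *almost null* for $\mathbf H$ if $|(\mathbf Hv)_i|\le\eta$ for every $i\ne1$;
- *spread* if at least $cn$ coordinates satisfy $|v_j|\ge1/\lambda$;
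- *$\delta$-diffuse* if every interval of length $2\eta$ contains at most $\delta n$ coordinates.

**Lemma 2.** *(Normal vectors are spread)* W.h.p., for both choices of $\mathbf H$ and every $i$, if $v^{(i)}$ is almost null then it is spread.

**Lemma 3.** *(Spread vectors are diffuse)* Fix $\delta>0$. W.h.p., every spread vector that is almost null for $\mathbf B$ is $\delta$-diffuse.

The three lemmas are proved in Appendices B, C and D.

### C. Proof of Theorem 2

Let $\mathbf G=\tilde{\mathbf B}^{-1}$. Its first column is $v/(\tilde{\mathbf B}v)_1$, where $v=v^{(1)}$. This $v$ is always almost null. By Lemmas 2 and 3, it is w.h.p. $\delta_n$-diffuse for some sequence $\delta_n\to0$.

Let $J$ and $\xi$ be the target and coefficient of the first pick of row $1$. The vector $v$ does not depend on $J$. Row $1$ has a repeated position with probability $O(1/n)$. Otherwise $(\tilde{\mathbf B}v)_1$ is $\xi v_J$ plus a term that does not depend on $J$. Hence $|(\tilde{\mathbf B}v)_1|\le\eta$ has probability at most $\delta_n+o(1)$. Also $|(\tilde{\mathbf B}v)_1|\le\rho$ by Lemma 1(a).

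Call a column $g$ of $\mathbf G$ *good* if $1/\rho\le\|g\|_\infty\le1/\eta$ and $g/\|g\|_\infty$ is $\delta_n$-diffuse. The first column is good w.h.p. By symmetry and Markov's inequality, w.h.p. all but $o(n)$ columns are good.

*Upper bound.* Let $f$ be a row of $\mathbf G$ with $\|f\|_\infty>2/\eta$. Up to sign, $f/\|f\|_\infty$ is a normal vector of $\tilde{\mathbf B}^T$, and it is almost null for $\mathbf B^T$. By Lemma 2 it is spread. One of its $cn$ large coordinates lies in a good column, so $\|f\|_\infty/\lambda\le1/\eta$. Thus every entry of $\mathbf G$ has size at most $\lambda^3$, and $\|\mathbf G\|\le n\lambda^3$.

*Lower bound.* Replace $J$ by an independent copy $J'$, and let $\mathbf G'$ be the new inverse. W.h.p. row $1$ has no repeated position in either matrix, and then
$$\mathbf G-\mathbf G'=\xi\,(\mathbf G'e_1)\,(e_{J'}-e_J)^T\mathbf G .$$
The column $\mathbf G'e_1$ is good w.h.p., so its Euclidean norm is at least $\sqrt n\,\eta/(2\rho)$. For each good column $i$ of $\mathbf G$, the probability over $J'$ that $|G_{J'i}-G_{Ji}|\le\eta/\rho$ is at most $\delta_n$. So w.h.p. $(e_{J'}-e_J)^T\mathbf G$ also has norm at least $\sqrt n\,\eta/(2\rho)$.

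Therefore $\|\mathbf G-\mathbf G'\|\ge2n/\lambda^5$ w.h.p. The two inverses are independent and identically distributed given all randomness other than $J,J'$. Jensen's inequality gives
$$\mathbb P\big(\|\mathbf G\|<n/\lambda^5\big)^2\le\mathbb P\big(\|\mathbf G\|<n/\lambda^5,\ \|\mathbf G'\|<n/\lambda^5\big)=o(1).$$

Finally, $\|\mathbf Z\|\le n^{-9}$. By the Neumann series, $\mathbf B$ is invertible and $\|\mathbf B^{-1}-\mathbf G\|\le n^{-6}$. Since $1\le\|\mathbf B\|\le K\log n$, the theorem follows. ∎

## Appendix

### A. Proof of Theorem 1

We use the model of Definition 3. If $d_1\le2$, a row has $O(n^2)$ possible selections. With probability bounded away from zero, two rows in $U$ therefore make the same selection. Given this, with probability bounded away from zero no column selects either row and their coefficients agree. The two rows are then equal. The same argument gives two equal columns if $d_2\le2$.

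If $3\le d_2\le1/(1-\alpha)$, each column independently selects only stragglers with probability $\binom s{d_2}/\binom m{d_2}=\Omega(1/n)$. So some column does this with probability bounded away from zero. No row in $U$ selects that column with probability $(1-d_1/n)^n$, and the column is then zero. ∎

### B. Proof of Lemma 1

(a) Each degree is a bounded quantity plus a binomial variable of bounded mean. Binomial tails give the maximum degree. They also give the expected total degree of the vertices of degree above $\Delta$, which is concentrated by the bounded differences inequality. The expected number of cycles of any fixed length, including repeated positions, is $O(1)$. Markov's inequality and the degree bound give the other claims.

(b) Fix $W$ of size $k$ and reveal its $ak$ picks in order. Whenever a pick reaches a new check, reveal the picks of that check. Call a nonvoid pick of $W$ *unlucky* if it reaches check $1$, a check already reached, or a check that picks a member of $W$. This has conditional probability at most $(a+b+1)k/n$.

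A void pick fails to give a private check. An unlucky pick spoils at most two picks: itself and the first pick to reach its target. So if (b) fails for $W$, the number of void picks plus twice the number of unlucky picks is at least $a(1-c)k$.

Let $p'=p$ for $\mathbf H=\mathbf B$, and $p'=0$ otherwise. The probability that some $W$ of size $k\le cn$ fails is at most
$$\left[\frac{en}{k}\,3^a\max\Big\{p',\sqrt{(a+b+1)k/n}\Big\}^{a(1-c)}\right]^k .$$
We have $a\ge3$ and $d_2(1-\alpha)>1$. Hence the bracket is at most $C(k/n)^{\epsilon}$, for constants $C,\epsilon>0$ valid for all small $c$. For small enough $c$, the sum over $1\le k\le cn$ is $o(1)$.

(c) Put $R=(\log\log n)^3$, and take a breadth-first spanning tree of a ball of radius $2R$. A *defect* is a void pick made in the ball, or an edge of the ball outside the tree.

Suppose there are at least $D$ defects, where $D$ is constant. Then the graph contains a tree on $q=O(DR)$ vertices together with $D$ further picks of these vertices, each void or ending in the tree. By Cayley's formula, the expected number of such configurations is at most
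$$\sum_qnC^q\big(Cq(p+q/n)\big)^D\le n^{1-D(1-\alpha)+o(1)} .$$
This is $o(1)$ if $D>1/(1-\alpha)$. Every unclean variable in the ball of radius $R$ is within distance $2L$ of a defect or of check $1$. By (a), there are at most $w$ such variables.

(d) Let $h$ be the binary entropy function. Fix sets on opposite sides, of sizes $xn\le n/2$ and at least $(1-x-\omega)n>0$. Consider three picks of each vertex. The probability that no edge joins the sets is at most
$$(x+\omega+p)^{3xn}(1-x+xp)^{3(1-x-\omega)n}\le\exp\Big(n\Big[-3h(x)+3x\log\Big(1+\frac{\omega+p}{x}\Big)+6x(\omega+p)\Big]\Big).\tag{1}$$

A pair violating (d) can be shrunk so that one set has size $xn$, with $1/\log^2n\le x\le1/2$, and the other has a complement of size $\lfloor(1+\gamma)xn\rfloor$. By concavity of $h$, there are at most $2e^{(2+\gamma)h(x)n}$ such pairs.

Apply (1) with $\omega=\gamma x$, using $p\le\gamma x$ and $x\le h(x)$. The total probability for this $x$ is at most $2e^{-(1-13\gamma)h(x)n}$. Take $\gamma=1/30$ and sum over $x$. ∎

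### C. Proof of Lemma 2

Resampling the boundary of a neighborhood is a technique from [16], and the tree recursion below is of the kind used in [17]. We combine them with *barycentric spanners* [18]. Every compact set in a $D$-dimensional real space contains at most $D$ elements that generate all its members with coefficients in $[-1,1]$. To see this, choose a basis of its span with maximum determinant and apply Cramer's rule.

Put $k=w^3$ and $\theta=\lambda^{-1/2}$. Both $k$ and $\rho^L$ are $\lambda^{o(1)}$.

**Lemma 4.** Fix a check $i_0$ and a variable $j$, and let $v=v^{(i_0)}$. Let $\mathcal E$ be the event that:

- all degrees are at most $\log n$, and $j$ is clean;
- $v$ is almost null, and $|v_j|\ge\lambda^{-1/4}$;
- at most $n/k^3$ coordinates of $v$ exceed $\theta$ in absolute value.

Then $\mathbb P(\mathcal E)\le n^{-3}$ for large $n$.

*Proof.* **Step 1: Exploration.** Reveal all picks made by, or landing on, vertices within distance $2L-2$ of $j$. We may restrict attention to outcomes that form a tree $\mathcal T$ with at most $w$ edges, without void picks or check $1$. Let $F$ be its *frontier*, the checks at distance $2L-1$.

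Given $\mathcal T$, the remaining picks are independent and are conditioned only to avoid the explored vertices. In particular, a variable outside $\mathcal T$ is as likely to pick a given frontier check as a given check outside $\mathcal T$.

Enlarge $F$ to a set $I$ of $k$ checks by adding uniformly random checks outside $\mathcal T$. On $\mathcal E$, at most $n\log n/k^3$ checks are adjacent to a coordinate larger than $\theta$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and none of the added checks is among them. Then $\mathbb P(\mathcal E)\le2\mathbb P(\mathcal E')$.

Let $P$ be the set of unrevealed picks that land in $I$. Condition on $\mathcal T$, $I$, $P$, $\mathbf Z$, all coefficients, and all picks not incident to $I$. The targets of $P$ are now independent and uniform on $I$. The space
$$V=\{u:(\tilde{\mathbf H}u)_i=0\text{ for all }i\notin I\cup\{i_0\}\}$$
is determined, contains $v$, and has dimension at most $k+1$. For $e\in P$, let $u_e$ denote the coordinate of $u$ at the variable that made pick $e$.

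**Step 2: Locating the large coordinates.** Choose a barycentric spanner of the functionals $u\mapsto u_e$ on $V$. This gives $P_0\subseteq P$ with $|P_0|\le k+1$ and
$$|u_e|\le\sum_{e'\in P_0}|u_{e'}|\qquad(u\in V,\ e\in P).\tag{2}$$
Reveal the targets of $P_0$, and let $Q\subseteq P_0$ consist of the picks landing in $F$. On $\mathcal E'$, at most $w$ picks land in $F$, so we may assume $|Q|\le w$.

Let $\mathcal F$ be the compact set of all $u\in V$ with $\|u\|_\infty\le1$ whose absolute value is at most $\theta$

- on $P_0\setminus Q$,
- on all but at most $w$ picks of $P$, and
- on all but at most $n/k^3$ coordinates.

This set is determined by what has been revealed. On $\mathcal E'$ it contains $v$.

Choose $u^1,\dots,u^q\in\mathcal F$, with $q\le w$, whose restrictions to $Q$ form a barycentric spanner of all such restrictions. Let $P_1$ be the set of picks at which some $|u^l|$ exceeds $\theta$. Then $|P_1|\le w^2$.

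For $u\in\mathcal F$, subtract a combination of the $u^l$, with coefficients in $[-1,1]$, that agrees with $u$ on $Q$. The remainder has size at most $(w+1)\theta$ on $P_0$. By (2),
$$|u_e|\le(k+2)(w+1)\theta\le k^2\theta\qquad(u\in\mathcal F,\ e\in P\setminus P_1).\tag{3}$$

Next take a barycentric spanner of $\mathcal F$ itself. Let $J_1$ be the set of coordinates at which one of its members exceeds $\theta$ in absolute value. Then $|J_1|\le(k+1)n/k^3$, and
$$|u_{j'}|\le k^2\theta\qquad(u\in\mathcal F,\ j'\notin J_1).\tag{4}$$

**Step 3: Opening the frontier.** Call a frontier check *open* if it receives a pick of $P_0\cup P_1$, or if one of its own unrevealed picks lands in $J_1$.

Reveal the targets of $P_1\setminus P_0$ after those of $P_0$. Together they form an initial segment, of length at most $1.01k$, of an independent uniform sequence in $I$. Except with probability $e^{-\Omega(k)}$, this segment is contained in one of independent $\mathrm{Poisson}(1.05k)$ length. The longer segment hits the checks independently, each with probability $1-e^{-1.05}<0.66$.

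Conditionally on this sequence, the frontier checks pick $J_1$ independently, each with probability $o(1)$. Thus, given $\mathcal T$ and up to an error $e^{-\Omega(k)}$, the open checks are dominated by independent choices of probability $2/3$.

Extend the definition toward the root $j$. A variable is open if all its children are open. An interior check is open if at least one child is open. All other vertices are *closed*.

Suppose that all neighbors of a check other than its parent have $|v|\le\tau$, where $\tau\ge\eta$. Since $v$ is almost null, the parent has $|v|\le\rho\tau$. On $\mathcal E'$, equations (3) and (4) give this hypothesis with $\tau=k^2\theta$ at every closed frontier check. A closed root would therefore satisfy
$$|v_j|\le\rho^Lk^2\theta<\lambda^{-1/4}.$$
So the root is open on $\mathcal E'$.

**Step 4: The tree recursion.** Compare $\mathcal T$ with the following branching process. Each vertex has one child for each of its own picks that does not lead to its parent. In addition, a variable is picked by $\mathrm{Poisson}(b)$ children, and a check by $\mathrm{Poisson}(a)$ children. Comparing binomial and Poisson probabilities at each explored vertex shows that each permitted shape of $\mathcal T$ has at most $1+O(w^2/n+wp)=1+o(1)$ times its probability in this process.

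Suppose that the checks at one level are open with probability at most $z\le2/3$. A variable at the level above is open with probability at most
$$x_1=z^{a-1}e^{-b(1-z)}\quad\text{or}\quad x_0=z^ae^{-b(1-z)},$$
according to whether it picked its parent or was picked by it. A check at the next level is then open with probability at most
$$z'=1-e^{-ax_1}(1-x_0)^b .$$
Since $a,b\ge3$ and $z\le2/3$, we have
$$ax_1\le3z^2e^{-3(1-z)},\qquad bx_0\le3z^3e^{-3(1-z)} .$$

For $z=2/3$, this gives $z'\le1-e^{-4/(3e)}\big(1-\tfrac8{9e}\big)<0.6$. For $z\le0.6$, it gives $z'\le ax_1+bx_0\le1.5z^2$. The root is therefore open with probability at most $0.9^{\,2^{L-2}}=e^{-\Omega(\log^2n)}$. Adding the error $e^{-\Omega(k)}$ proves Lemma 4. ∎

We now prove Lemma 2. By a union bound, w.h.p. Lemma 1 holds and none of the events in Lemma 4 occurs. Let $v$ be an almost null normal vector.

Suppose that $|v|\ge\tau\ge2\eta$ on a nonempty set $W$. Form $W'$ by adding all variables at distance two from $W$ with $|v|\ge\tau/\rho$. Every check other than check $1$ that meets $W$ has at least two neighbors in $W'$. So no member of $W$ has a private check in $W'$, and Lemma 1(b) gives
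$$|W'|\ge\min\{cn,(1+c)|W|\}.\tag{5}$$

Start from a coordinate of absolute value $1$ and apply (5) for $O(\log w)=O((\log\log n)^2)$ rounds. We obtain more than $w$ variables with $|v|\ge\lambda^{-1/4}$ in one ball of radius $(\log\log n)^3$. By Lemma 1(c), one of them is clean.

The event of Lemma 4 does not occur, so more than $n/k^3$ coordinates exceed $\theta$. After $O(\log k)$ further rounds of (5), at least $cn$ coordinates have $|v|\ge\theta\rho^{-O(\log k)}\ge1/\lambda$. ∎

### D. Proof of Lemma 3

We first show that one heavy cluster of values forces bounded entropy. We then exclude vectors of bounded entropy by counting. The first part is related to the entropy inequalities of [19]. The second uses counting by types, as in [12], [13], and re-matches edges in the spirit of [15].

Divide the real line into half-open *cells* of length $\eta$. For a vector $v$, let $n_j$ be the number of coordinates in the cell of $v_j$. Define
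$$\ell_j=\log(n/n_j),\qquad\mu_i=\max_{j\in N(i)}\ell_j .$$

**Lemma 5.** *(Bounded entropy)* For each $\delta>0$ there is a constant $C_\delta$ with the following property. W.h.p., every almost null vector of $\mathbf B$ with at least $\delta n$ coordinates in one cell satisfies $\sum_i\mu_i\le C_\delta n$.

*Proof.* Consider labelings $\chi$ of the coordinates by left endpoints of cells meeting $[-1,1]$. Each labeling determines the numbers $\ell_j$. At most $e^{\sum_j\ell_j}$ labelings have given cell counts, and there are $e^{o(n)}$ possible lists of counts. Hence
$$\sum_\chi e^{-\sum_j\ell_j}\le e^{o(n)}.$$

Suppose row $i$ has $D$ incident picks, with columns $J_l$ and coefficients $\xi_l$. Call it *consistent* if $|\sum_l\xi_l\chi(J_l)|\le(KD+1)\eta$, and put
$$\Omega_i=1+\mathbf 1\{\text{row }i\text{ is consistent}\}\sum_le^{\ell_{J_l}} .$$

Replace the number of nonvoid picks of each column by a $\mathrm{Poisson}(1)$ variable. The original law has density at most $(e\,d_2!)^n$ with respect to the new one. Under the new law the rows are independent, and each has $D=d_1+\mathrm{Poisson}(1)$ independent uniform columns.

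Given the rest of a row, consistency confines $\chi(J_l)$ to at most $2KD+3$ cells. Each cell contributes at most $1$ to the expectation of $e^{\ell_{J_l}}$. Thus $\mathbb E\,\Omega_i=O(1)$ under the new law. Under the original law we obtain
$$\mathbb E\sum_\chi e^{-\sum_j\ell_j}\prod_i\Omega_i\le e^{O(n)} .$$

For an almost null vector, all rows are consistent except possibly row $1$ and the rows with repeated positions. These contribute $O(\log^2n)$ to $\sum_i\mu_i$. By Markov's inequality, w.h.p. every almost null vector satisfies
$$\sum_i\mu_i-\sum_j\ell_j\le Cn.\tag{6}$$

Let $W_t=\{j:\ell_j>t\}$ and $E_t=|N(W_t)|-|W_t|+2n/\log^2n$. By (6), $\int_0^{\log n}E_t\,dt\le(C+1)n$. By Lemma 1(d),
$$E_t\ge\gamma\min\{|W_t|,\,n-|N(W_t)|\}\ge0 .$$

For $t\ge\log(1/\delta)$ we have $|W_t|\le(1-\delta)n$. So either $E_t\ge\delta n/2$ or $n-|N(W_t)|\ge\delta n/2$. In both cases $E_t\ge\gamma\delta|W_t|/2$, and therefore $|N(W_t)|\le3E_t/(\gamma\delta)$. The lemma follows from $\sum_i\mu_i=\int_0^{\log n}|N(W_t)|\,dt$. ∎

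**Lemma 6.** *(Approximate information set)* Fix a sufficiently small $\beta>0$. Let $I$ consist of the first $k=\lceil\beta n\rceil$ rows, and let $J$ be the set of targets of their first picks. W.h.p., the space
$$\{u:\ (\mathbf Bu)_i=0\text{ for }i\notin I,\ \ u_j=0\text{ for }j\in J\}$$
has dimension at most $3\beta^{4/3}n$.

*Proof.* Let $\mathbf X$ be $\mathbf B$ with rows $I$ and columns $J$ removed. We must bound its nullity. W.h.p. $|J|\ge k-\beta^2n$, and $J$ is independent of the picks that define the rows outside $I$.

We first show that the support of $\mathbf X$ has a matching missing at most $2\beta^{4/3}n$ columns. Otherwise, Hall's theorem gives $W\subseteq J^c$ and $T\subseteq I^c$ with no edge between them and
$$|W|+|T|\ge n-k+2\beta^{4/3}n .$$
If both sets exceed $n/2$, shrink both to size $\lfloor n/2\rfloor$. The inequality still holds. It implies that $|I^c\setminus T|\le|W|$ and $|J^c\setminus W|\le|T|$. It also implies that the smaller set has size $xn$ with $\beta^{4/3}\le x\le1/2$.

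For given $x$, there are at most $2e^{2h(x)n}$ such pairs. By (1) with $\omega=\beta$, their total probability is at most
$$2\exp\big(xn\,[-\log(1/x)+3\log(1+2\beta/x)+12\beta]\big).$$
For small $\beta$ the bracket is at most $-1/10$. When $x\ge\sqrt\beta$, use $\beta/x\le\sqrt\beta$. When $x<\sqrt\beta$, use $\beta/x\le x^{-1/4}$. Summing over $x$ proves the matching claim.

It remains to show that the rank is at least the matching number minus $o(n)$. Results of this kind appear in [20], and we include a short argument. By Lemma 1(a), deleting at most $\epsilon n$ rows and columns leaves a matrix $\mathbf Y$ with degrees at most $\Delta$. Let it have $n'$ columns and matching number $\nu$.

Attach independent uniform signs $\sigma$ to its entries, and fix $0<\tau<1$. Expanding the determinant, as in [21], gives
$$\mathbb E_\sigma\det(\tau\mathbf I+\mathbf Y_\sigma^T\mathbf Y_\sigma)=\sum_{\text{matchings }\mathcal M}\tau^{\,n'-|\mathcal M|}\prod_{e\in\mathcal M}Y_e^2\ \ge\ \tau^{\,n'-\nu}.$$
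So some signing attains this bound.

A closed walk in a tree uses each edge an even number of times. By Lemma 1(a), signing therefore changes the trace of each fixed power of $\mathbf Y^T\mathbf Y$ by only $o(n)$. Approximating $\log(\tau+\cdot)$ by polynomials on $[0,K^2\Delta^2]$ yields
$$(n'-\nu)\log\tau-o(n)\le\log\det(\tau\mathbf I+\mathbf Y^T\mathbf Y)\le(n'-\operatorname{rank}\mathbf Y)\log\tau+n\log(1+K^2\Delta^2).$$
For a small enough constant $\tau$, this gives $\operatorname{rank}\mathbf Y\ge\nu-\epsilon n$. Taking $2\epsilon\le\beta^{4/3}$ finishes the proof. ∎

**Lemma 7.** *(Convolution gap)* For $\delta',c'>0$ there is $g>0$ such that every finitely supported probability mass function $\pi$ on $\mathbb R$ with $\delta'\le\max\pi\le1-c'$ satisfies
$$\sum_x\pi(x)^2-\max_z\,(\pi*\pi*\pi)(z)\ge g .$$

*Proof.* Let $\varphi$ be the characteristic function of $\pi$. Write $\langle\cdot\rangle$ for the limit of the average over $[-R,R]$ as $R\to\infty$. The left side is at least $\langle|\varphi|^2-|\varphi|^3\rangle$.

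The Kolmogorov–Rogozin inequality [22] bounds every atom of the $r$-fold convolution of $\pi$ by $C/\sqrt{c'r}$, with $C$ absolute. So $\langle|\varphi|^{2r}\rangle\le\delta'^2/2$ for some $r=r(\delta',c')$. We also have $\langle|\varphi|^2\rangle\ge\delta'^2$ and $|\varphi|^2-|\varphi|^{2r}\le2r(|\varphi|^2-|\varphi|^3)$. Thus we may take $g=\delta'^2/(4r)$. ∎

We now prove Lemma 3. An interval of length $2\eta$ meets at most three cells. After renaming $\delta$, it suffices to exclude a spread, almost null vector $v$ with at least $\delta n$ coordinates in one cell.

By Lemma 1(a), choose $0<c'\le c/2$ so that any $c'n$ columns meet at most $n/2$ rows. Let $g$ come from Lemma 7 with $\delta'=\delta/|S|$. Choose $\epsilon>0$ sufficiently small in terms of $g$, $c$ and $|S|$.

**Step 1: Passing to exact equations.** By Lemma 5, the fraction of rows with $\mu_i>t$, summed over integers $t\ge1$, is at most $C_\delta$. The harmonic series diverges. So this fraction is at most $\epsilon/t$ for some integer $t\ge\max\{1,\log(1/\delta)\}$ bounded in terms of $C_\delta$, $\delta$ and $\epsilon$. By a union bound we may fix $t$. Put
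$$\zeta=\epsilon/t,\qquad\beta=\zeta^3,\qquad t'=\max\{t,\,C_\delta/\beta^2\}.$$

Choose $\Delta$ so that at most $\beta^2n$ rows have degree above $\Delta$. Then all but $3\beta^2n$ rows satisfy $i\ne1$, have $\mu_i\le t'$, and have degree at most $\Delta$.

At most $e^{t'}$ cells have $\ell\le t'$. Number them and assign one unknown to each. Each of the rows just described gives a homogeneous equation, obtained by replacing every coordinate by the unknown of its cell. Only finitely many systems can arise, independently of $n$.

The cell endpoints satisfy the system up to $O(\eta)$, so they lie within $O(\eta)$ of its solution space. Since $\eta=o(1/\lambda)$, a cell containing a coordinate with $|v_j|\ge1/\lambda$ has an unknown that is not forced to vanish. For each possible system, fix in advance a solution that is nonzero at every unknown not forced to vanish.

Let $u_j$ be the value of this solution at the cell of $v_j$, and set $u_j=0$ if $\ell_j>t'$. Let $\Sigma$ consist of $0$ and the values at cells with $\ell\le t$. Then $|\Sigma|\le e^t+1$. Since $\Sigma$ belongs to a fixed finite list, we may fix it as well.

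For any vector $u$, define $\bar u_j=u_j$ if $u_j\in\Sigma$, and $\bar u_j=0$ otherwise. Let $\pi$ be the law of $\xi\bar u_j$ for independent uniform $\xi\in S$ and $j\in[n]$. Call row $i$ *exceptional* if $(\mathbf Bu)_i\ne0$, if it meets a coordinate with $u_j\notin\Sigma$, or if it has a repeated position. Our vector has three properties:

1. $\mathbf Bu$ has at most $3\beta^2n$ nonzero entries.
2. At most $2\zeta n$ rows are exceptional.
3. $\delta/|S|\le\max\pi\le1-c'$.

Only the last upper bound needs proof. Lemma 1(d) gives $|W_t|\le\zeta n+o(n)$, so $\bar u$ has at least $cn/2$ nonzero coordinates. This bounds the atom at zero. If $|S|\ge2$, every nonzero atom has mass at most $1/2$. If $|S|=1$, a nonzero atom of mass above $1-c'$ would make $\mathbf B\bar u$ nonzero in at least $n/2$ rows, contrary to property 2.

It remains to show that w.h.p. no vector has properties 1–3.

**Step 2: Restricting to a few rows.** Let $I$ consist of the first $k=\lceil\beta n\rceil$ rows. Let $X_{i,l}$ be the coefficient of the $l$th pick of row $i$ times the value of $\bar u$ at its target. Let $z_i$ be the corresponding sum over the column picks landing on row $i$. Put
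$$Y_i=-X_{i,2}-\dots-X_{i,d_1}-z_i .$$
Then $X_{i,1}=Y_i$ at every row that is not exceptional.

The model and properties 1–3 are invariant under permuting the rows. They are also invariant under exchanging the first two picks in all rows. By Markov's inequality and these symmetries, at a cost of a factor four in probability we may require that $I$ has at most $4\zeta k$ exceptional rows and that
$$\sum_{i\in I}\pi(X_{i,2})\le\sum_{i\in I}\pi(X_{i,1}).$$
It follows that
$$\sum_{i\in I}\big[\pi(X_{i,2})-\pi(Y_i)\big]\le4\zeta k\le gk/2,\tag{7}$$
$$\#\{i\in I:X_{i,1}\ne Y_i\}\le4\zeta k.\tag{8}$$

**Step 3: Counting candidates.** Generate the first picks of the rows in $I$ by sampling a list $(J_l,\xi_l)_{l\le k}$ and assigning it to the rows by a uniform bijection. Condition on this list and on all picks not made by rows in $I$. We may assume the conclusion of Lemma 6, whose dimension bound is at most $3\zeta k$.

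Call $\bar u$ a *candidate* if it has property 3 and comes from some $u$ such that

- $(\mathbf Bu)_i\ne0$ for at most $\zeta k$ rows outside $I$, and
- $u_{J_l}\notin\Sigma$ for at most $4\zeta k$ indices $l$.

The candidates are determined by the conditioning. They include every vector from Step 2.

Fix the sequence $x=(\xi_l\bar u_{J_l})_{l\le k}$ and the two sets of exceptions. Then $u$ lies in a fixed affine space of dimension at most $8\zeta k$. The vector $\bar u$ is determined by which of the $n|\Sigma|$ hyperplanes $u_j=\sigma$, with $\sigma\in\Sigma$, contain $u$. Their intersection with the affine space is cut out by at most $8\zeta k$ of them. So the number of candidates with a given $x$ is at most
$$N_1=\binom n{\le\zeta k}\binom k{\le4\zeta k}\binom{n|\Sigma|}{\le8\zeta k}.$$

**Step 4: The union bound.** Fix a candidate. The terms in (7) are independent and lie in $[-1,1]$. Since $d_1\ge3$, we have $\mathbb E\,\pi(Y_i)\le\max(\pi*\pi*\pi)$. By Lemma 7, each term has mean at least $g$. Hoeffding's inequality bounds the probability of (7) by $e^{-g^2k/8}$.

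Event (7) does not involve the bijection. Given all $Y_i$, the sequence $(X_{i,1})_{i\in I}$ is uniform over the $R(x)$ distinct rearrangements of $x$. So (8) has conditional probability at most $N_2/R(x)$, where
$$N_2=\binom k{\le4\zeta k}\big(|S||\Sigma|\big)^{4\zeta k}.$$

The sum of $1/R(x)$ over all possible $x$ is at most the number of multisets, which is at most $(k+1)^{|S||\Sigma|}$. The probability that some candidate satisfies (7) and (8) is therefore at most
$$(k+1)^{|S||\Sigma|}\,N_1N_2\,e^{-g^2k/8}.\tag{9}$$

Since $n/k\le\zeta^{-3}$ and $\zeta t=\epsilon$, we have
$$\log(N_1N_2)\le C\zeta k\big(t+\log(1/\zeta)\big)\le2Ck\,\epsilon\log(1/\epsilon),$$
where $C$ depends only on $|S|$. The constant $g$ was fixed before $\epsilon$, so we can make this less than $g^2k/16$. Then (9) tends to zero, and Lemma 3 follows. ∎
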